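\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bK}{\mathbf K}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathcal U_\lambda}
\newcommand{\TV}{\mathrm{TV}}

\title{A Short Proof of the Oracle Inequalities for Sparse Learning\\ with Heavy-Tailed Locally Stationary Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Alaya, Bouzebda and Liu stated oracle inequalities for penalized additive kernel regression with $\beta$-mixing, locally stationary data and heavy-tailed noise. We give a short, self-contained proof. Fourier inversion reduces the kernel-weighted noise to ordinary sums of centered mixing variables, and one induction on the length of a sum bounds their moments. The same estimate serves for sub-Weibull and regularly varying noise, for Lasso and weighted total variation penalties, and for slow and fast rates. It needs no truncation, no stationary approximation and no imported concentration inequality. We recover the original tuning parameters, dimension ranges and confidence levels, for every bandwidth. We also make explicit the conventions used in the original proofs, including a sample-size threshold independent of the dimension, and show that the statements are false without them.
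\end{abstract}

\section{Introduction}

An oracle inequality compares a penalized estimator with the best trade-off between approximation error and complexity in its hypothesis class. \citet{WABL}, hereafter WABL, consider such inequalities for locally stationary time series (LSTS), with $T$ observations, $d$ covariates and a dictionary of $Td$ kernel functions centered at the data. Their principal result is the first theorem of their Section~5. For sub-Weibull noise and $T\ge c(\log d)^{2/\eta-1}$, it asserts that the Lasso with $\lambda=\sqrt{(c\log d+\log T)/T^{1-2\xi}}$ satisfies
\begin{equation}\label{slow}
R(\hat m,m^\star)\le\inf_{\theta\in\R^{Td}}\big\{R(m_\theta,m^\star)+2\lambda\|\theta\|_1\big\}
\end{equation}
with probability larger than $1-d^{1-c}$. Here $\eta$ combines the tail and mixing exponents, and $\xi$ is the bandwidth exponent. Seven further theorems vary the noise, the penalty and the rate.

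The work lies in bounding the correlations between the noise and the dictionary. There are two difficulties. The centers of the kernels are random and may depend on the noise. Moreover, $\log d$ may be as large as a constant times $T^{\eta/(2-\eta)}$, so deviation bounds are needed far into the tail.

\paragraph{Related works.}
WABL truncate the noise, replace the covariates by a stationary approximation and apply Lemma~13 of \citet{Wong}. That lemma rests on the Bernstein inequality of \citet{MPR}, whose proof combines a Cantor-type block construction, adaptive truncation, coupling and dyadic induction. For regularly varying noise, WABL give a separate blocking argument. In both cases they take the kernel weights out of a signed sum by bounding their size, a step that is not valid in general. We use none of these results.

Our ingredients have classical origins. Fourier inversion of a kernel is used for uniform consistency by \citet{Parzen} and, for dependent data, by \citet{Bierens}. Bounding moments by cutting a sum into two halves separated by a gap goes back to \citet{Doob} and \citet{Ibragimov}; see also \citet{Yokoyama} and \citet{BHS}. The deterministic argument for the Lasso is that of \citet{KLT}. Our treatment of total variation is close in spirit to the compatibility bounds of \citet{DHL} and \citet{vdG}.

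\paragraph{Contributions.}
We run the halving argument on all even moments at once, with a gap depending on the order of the moment, and record the bounds as coefficients of a polynomial. Doubling the length then squares the polynomial. This replaces the inequality of \citet{MPR} at the price of a factor $(\log T)^2$, which the factor $T^\xi$ in $\lambda$ absorbs. It also covers noise with finitely many moments. The complete proof of \eqref{slow} consists of Appendices~\ref{A1}, \ref{A2} and~\ref{B1}. The other seven theorems follow with little extra work, and the constant in the fast total variation bound drops from $288$ to $1$. Remarks~\ref{rem1} and~\ref{rem2} specify how the printed statements of WABL must be read.

\paragraph{Layout of the paper.}
Sections~\ref{sec:back} and~\ref{sec:est} describe the model and the estimators. Section~\ref{sec:conc} states the concentration bounds, Section~\ref{sec:oracle} the oracle inequalities, and Section~\ref{sec:end} concludes. Proofs are in the appendices.

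\paragraph{Notation.}
We write $\|\cdot\|_p$ for the $\ell_p$ norm of a vector and $\|Z\|_{L^p}=(\E|Z|^p)^{1/p}$ for a random variable. The restriction of a vector $\Delta$ to an index set $J$ is $\Delta_J$. An interval is a possibly empty set of consecutive integers in $\{1,\dots,T\}$. Constants $C$ may change from line to line and never depend on $T$, $d$ or the bandwidth. We take $T,d\ge2$; for $d=1$ the level $1-d^{1-c}$ is zero.

\section{Background on heavy-tailed LSTS}\label{sec:back}

We observe $(X_t,Y_t)\in\R^d\times\R$ with
\[
Y_t=m^\star(t/T,X_t)+\eps_t,\qquad t=1,\dots,T.
\]
The variables may form a triangular array, whose second index $T$ we omit. As in WABL, $m^\star(t/T,X_t)$ is the conditional mean of $Y_t$ given $X_t$, so that
\begin{equation}\label{center}
\E[\eps_t\mid X_t]=0.
\end{equation}

\subsection{Mixing}

For $\sigma$-fields $\mathcal A,\mathcal B$, let $\beta(\mathcal A,\mathcal B)=\E\sup_{B\in\mathcal B}|\P(B\mid\mathcal A)-\P(B)|$. The mixing coefficients of a sequence $(Z_t)$ are
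\[
\beta(k)=\sup_t\beta\big(\sigma(Z_i:i\le t),\,\sigma(Z_i:i\ge t+k)\big).
\]
We use one standard property \citep[see][]{Bradley}. If real variables $U$ and $V$ are measurable for $\mathcal A$ and $\mathcal B$ respectively, their laws satisfy
\begin{equation}\label{tv}
\sup_{E\subset\R^2\ \mathrm{Borel}}\big|\P_{(U,V)}(E)-(\P_U\otimes\P_V)(E)\big|\le\beta(\mathcal A,\mathcal B).
\end{equation}
It follows by conditioning on $\mathcal A$ and applying the definition to the sections of $E$.

\subsection{Heavy-tailed distributions}

The noise is \emph{sub-Weibull} with constants $(\eta_2,C_\eps)$ if $\P(|\eps_t|>v)\le\exp(-(v/C_\eps)^{\eta_2})$ for all $t$ and $v>0$. Integrating the tail gives $\E|\eps_t|^x\le C_\eps^x\,\Gamma(1+x/\eta_2)$. Hence, for some $M=M(\eta_2,C_\eps)$,
\begin{equation}\label{swmom}
\|\eps_t\|_{L^{2p}}\le Mp^{1/\eta_2},\qquad p\ge1.
\end{equation}
The noise is \emph{regularly varying} with index $\eta_2$ if $\P(|\eps_t|>v)=v^{-\eta_2}L(v)$ with $L$ slowly varying. Like WABL, we suppose that $L$ is bounded, say by $\bar L$. Then
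\begin{equation}\label{rvmom}
\E|\eps_t|^x\le1+\bar Lx/(\eta_2-x),\qquad 0<x<\eta_2.
\end{equation}

\section{Sparse penalized estimation procedure}\label{sec:est}

Given kernels $K_1,K_2$ and a deterministic bandwidth $h>0$, set
\[
m_\theta(u,x)=\sum_{r=1}^T\sum_{j=1}^d\theta_{r,j}\,K_1\Big(\frac{u-r/T}{h}\Big)K_2\Big(\frac{x^j-X_r^j}{h}\Big),\qquad\theta\in\R^{Td}.
\]
Let $\bK$ be the $T\times Td$ matrix with $(\bK\theta)_t=m_\theta(t/T,X_t)$, and write the model in vector form as $Y=M^\star+\eps$. The estimator is $\hat m=m_{\hat\theta}$, where $\hat\theta$ is any minimizer of
\[
\frac1T\|Y-\bK\theta\|_2^2+\Omega(\theta).
\]
The penalty is either the Lasso, $\Omega(\theta)=\lambda\|\theta\|_1$, or the weighted total variation
\begin{equation}\label{tvpen}
\Omega(\theta)=\|\theta\|_{\TV,\lambda}=\sum_{r=1}^T\sum_{j=1}^d\lambda_j|\theta_{r,j}-\theta_{r,j-1}|,\qquad\theta_{r,0}=0.
\end{equation}
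The prediction error is $R(m_\theta,m^\star)=\frac1T\|\bK\theta-M^\star\|_2^2$.

\paragraph{Sparsity.}
Both penalties are sums of terms indexed by $(r,j)$. Let $\Omega_J$ be the sum restricted to $(r,j)\in J$, and let $J(\theta)$ index the nonzero terms of $\Omega(\theta)$.

\subsection{Assumptions}

\begin{assumption}\label{mix}
The sequence $(X_t,\eps_t)$ satisfies $\beta(k)\le\exp(-\varphi k^{\eta_1})$ for all $k\ge1$, where $\varphi>0$ and $\eta_1>1$.
\end{assumption}

\begin{assumption}\label{ker}
The kernels $K_1,K_2$ are Lipschitz on $\R$ and vanish outside $[-1,1]$.
\end{assumption}

WABL also assume that $(X_t)$ is locally stationary, that the kernels are symmetric and that $h=O(T^{-\xi})$. We do not need these conditions.

\section{Concentration inequalities for heavy-tailed LSTS}\label{sec:conc}

We begin with sums that carry no kernel weights.

\begin{proposition}[Mixing sums]\label{P1}
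Let $q\ge2$ be even, $s>1$, $\gamma\ge1$ and $M>0$. Let $Z_1,\dots,Z_T$ be centered real variables that obey the mixing bound of Assumption~\ref{mix} and
\begin{equation}\label{mom}
\max_t\|Z_t\|_{L^{sp}}\le Mp^{\gamma-1/\eta_1},\qquad p=2,4,\dots,q.
\end{equation}
Then, with $C$ depending only on $\varphi$, $s$ and $\gamma$,
\[
\Big\|\sum_{t=1}^TZ_t\Big\|_{L^q}\le CM(\log T)^2\big(\sqrt{qT}+q^\gamma\big).
\]
\end{proposition}

All our oracle inequalities hold on the single event
\[
\U=\big\{\|\bK^\top\eps\|_\infty\le\lambda T/4\big\}.
\]

\begin{proposition}[Kernel-weighted sums]\label{P2}
Let Assumptions~\ref{mix} and~\ref{ker} hold, and let $Z_t=\eps_t$ satisfy \eqref{mom} with $q,s,\gamma,M$ as above. For all $h,\lambda>0$,
\[
\P(\U^{\,\complement})\le d\left(\frac{CM(\log T)^2(\sqrt{qT}+q^\gamma)}{\lambda T}\right)^{q},
\]
where $C$ depends only on $\varphi$, $s$, $\gamma$ and the kernels.
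\end{proposition}

\section{Oracle inequalities}\label{sec:oracle}

Assumptions~\ref{mix} and~\ref{ker} are in force throughout this section, and $c>1$ is fixed.

\subsection{Slow rates}

\begin{theorem}[Lasso, sub-Weibull noise]\label{T1}
Let the noise be sub-Weibull with constants $(\eta_2,C_\eps)$, let $1/\eta=1/\eta_1+1/\eta_2>1$, and suppose that $T\ge c(\log d)^{2/\eta-1}$. There is a constant $C_0$, depending only on $c,\varphi,\eta_1,\eta_2,C_\eps$ and the kernels, such that \eqref{slow} holds with probability at least $1-d^{1-c}/T$ whenever
\begin{equation}\label{lam}
\lambda\ge C_0(\log T)^2\sqrt{\frac{c\log d+\log T}{T}}.
\end{equation}
In particular, for every $\xi>0$, the conclusion holds for
\[
\lambda=\sqrt{\frac{c\log d+\log T}{T^{1-2\xi}}}
\]
as soon as $T\ge T_0$, where $T_0$ depends only on $C_0$ and $\xi$.
\end{theorem}

\begin{remark}\label{rem1}
This contains the range $1/2\le\eta<1$, $0<\xi<1/2$ of WABL. Two conventions of their Appendix~B.1 have been made explicit.
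\begin{enumerate}
\item[(i)] They display no threshold $T_0$, but their proof discards the constants that depend on the noise and the kernels. Some such allowance is necessary. By \eqref{lam}, one may instead keep every $T\ge2$ and multiply their $\lambda$ by a constant.
\item[(ii)] They introduce $R$ with an expectation, but their proofs identify it with the in-sample error used here. With the unconditional expectation, \eqref{slow} is false.
\end{enumerate}
Appendix~\ref{C} justifies both points.
\end{remark}

\begin{theorem}[Lasso, regularly varying noise]\label{T2}
Let the noise be regularly varying with index $\eta_2>\frac{3\eta_1-1}{\eta_1-1}$ and bounded $L$. Fix $C_{K,L}>0$ and $\xi,\vartheta,d_1$ with
\begin{gather*}
0<\xi<\vartheta<\frac{(\eta_1-1)(\eta_2-1)-2\eta_1}{1+(2\eta_1-1)\eta_2},\\
\frac{1+\vartheta}{(1-\vartheta)(\eta_2-1)}+\frac1{\eta_1}<d_1<\frac{1-2\vartheta}{2(1-\vartheta)}+\frac1{2\eta_1}.
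\end{gather*}
Put $a=(d_1-1/\eta_1)(\eta_2-1)+1$ and $b=2+1/\eta_1-2d_1$. Suppose that $a>2b$ and
\begin{equation}\label{rvsize}
T>\Big(\frac{d^{cb}}{(c\log d)^a}\Big)^{1/(a-2b)},\qquad\lambda=\frac{2C_{K,L}(2T+1)}{T^{1+\vartheta-\xi}}.
\end{equation}
Then \eqref{slow} holds with probability larger than $1-d^{1-c}$ for $T\ge T_0$. The threshold $T_0$ depends only on the fixed parameters, $\bar L$ and the kernels, and not on $d$ or $h$.
\end{theorem}

\begin{theorem}[Weighted total variation]\label{T3}
In the setting of Theorem~\ref{T1} or~\ref{T2}, use the penalty \eqref{tvpen} with $\lambda_j\ge(d-j+1)\lambda$. With the probability given there,
\[
R(\hat m,m^\star)\le\inf_{\theta\in\R^{Td}}\big\{R(m_\theta,m^\star)+2\|\theta\|_{\TV,\lambda}\big\}.
\]
\end{theorem}

\begin{remark}\label{rem2}
These variants use two more conventions from the proofs of WABL. Appendix~\ref{C} shows that neither can be dropped.
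\begin{enumerate}
\item[(iii)] The quantity $a-2b=(\eta_2+3)d_1-(\eta_2+1)/\eta_1-3$ must be positive. Their Appendix~B.3 uses this when comparing two exponents.
\item[(iv)] The penalty \eqref{tvpen} includes the term $j=1$, as does the invertible difference matrix in their Appendix~B.2, although their displayed definition starts at $j=2$. Accordingly, $J(\theta)$ contains $(r,1)$ when $\theta_{r,1}\ne0$.
\end{enumerate}
\end{remark}

\subsection{Fast rates}

We use the restricted eigenvalue of WABL, which follows \citet{BRT}:
\[
\kappa(\theta)=\inf\Big\{\frac{\|\bK\Delta\|_2}{\sqrt T\|\Delta_J\|_2}:\ |J|\le|J(\theta)|,\ \Delta_J\ne0,\ \Omega_{J^\complement}(\Delta)\le3\Omega_J(\Delta)\Big\}.
\]
For total variation, $\Omega_J(\Delta)$ is the quantity written $\|\Delta_J\|_{\TV,\lambda}$ in their Appendix~B.7.

\begin{theorem}[Both penalties]\label{T4}
In the setting of Theorem~\ref{T1} or~\ref{T2}, and with the probability given there, the following bounds hold for all $\theta$ with $\kappa(\theta)>0$. For the Lasso,
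\[
R(\hat m,m^\star)\le R(m_\theta,m^\star)+\frac{9\lambda^2|J(\theta)|}{16\kappa^2(\theta)}.
\]
For weighted total variation with $\lambda_j=(d-j+1)\lambda$,
\[
R(\hat m,m^\star)\le R(m_\theta,m^\star)+\frac{|J(\theta)|}{\kappa^2(\theta)}\max_{(r,j)\in J(\theta)}\lambda_j^2.
\]
The remainder is zero when $J(\theta)$ is empty.
\end{theorem}

Restricting to $|J(\theta)|\le J^\star$ gives the four fast oracle inequalities of WABL, with $1$ in place of $288$ for total variation. Their theorems also bound $\inf_\theta\|\hat\theta-\theta\|_2$ and $\inf_\theta\frac1T\|\bK(\hat\theta-\theta)\|_2^2$. Both infima are zero, so those bounds need no proof.

\section{Conclusion}\label{sec:end}

The oracle inequalities for this kernel dictionary rest on one moment bound, which uses only centering, mixing and the size of the noise. Local stationarity plays no part. In the sub-Weibull case, \eqref{lam} also shows that the factor $T^\xi$ in the original rate is not a cost of nonstationarity: a multiple of $(\log T)^2$ suffices.

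\appendix

\section{Proofs of concentration inequalities}

\subsection{Proof of Proposition~\ref{P1}}\label{A1}

Let $(Z_t')$ be an independent copy of the whole sequence, and put $S_I=\sum_{t\in I}(Z_t-Z_t')$. Each $S_I$ is symmetric. By Jensen's inequality, it suffices to bound $\|S_{\{1,\dots,T\}}\|_{L^q}$.

\medskip\noindent\textbf{Step 1: one cut.}
For $p\in\{2,4,\dots,q\}$, set
\[
w=2Mp^{\gamma-1/\eta_1},\qquad g=\Big\lceil\Big(\frac{2p\log T}{\varphi(1-1/s)}\Big)^{1/\eta_1}\Big\rceil.
\]
Then $\|S_I\|_{L^{sp}}\le|I|w$ and $(2\beta(g))^{1-1/s}\le2T^{-2p}\le T^{-p}$. Also $(g+1)w\le C_1M(\log T)p^\gamma$, where $C_1$ depends only on $\varphi$ and $s$. Rescale the sequence so that $C_1M\log T=1$. Then $(g+1)w\le p^\gamma$ for every such $p$.

Remove $\min(g,|I|)$ central points from an interval $I$. This leaves two intervals of at most $|I|/2$ points each; call their sums $U$ and $V$. Let $\pi$ be the law of $(U,V)$, let $\pi_0$ be the product of its marginals, and let $\rho=(\pi-\pi_0)_+$. Applying \eqref{tv} to each of the two independent copies shows that $\rho$ has mass at most $2\beta(g)$. Since $\rho\le\pi$, H\"older's inequality gives
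\[
\int(x+y)^p\,d\rho\le\|U+V\|_{L^{sp}}^p\,(2\beta(g))^{1-1/s}\le(Tw)^pT^{-p}=w^p.
\]
As $\pi\le\pi_0+\rho$, we get $\|U+V\|_{L^p}\le(\int(x+y)^p\,d\pi_0)^{1/p}+w$. The removed points contribute at most $gw$ to the norm, and odd moments vanish by symmetry. Therefore
\begin{equation}\label{cut}
\|S_I\|_{L^p}\le\Big(\sum_{i\text{ even}}\binom pi\,\E U^i\,\E V^{p-i}\Big)^{1/p}+p^\gamma.
\end{equation}

\noindent\textbf{Step 2: induction.}
Define a polynomial $A$ and numbers $\mu_k(p)\ge0$ by
\[
A(z)=1+\sum_{p=2,4,\dots,q}p^{\gamma p}\frac{z^p}{p!},\qquad A(z)^{2^k}=\sum_{p}\mu_k(p)\frac{z^p}{p!}.
\]
Squaring gives $\mu_{k+1}(p)=\sum_{i\text{ even}}\binom pi\mu_k(i)\mu_k(p-i)$. Moreover $\mu_k(0)=1$, and $\mu_k(p)\ge p^{\gamma p}$ for $p=2,4,\dots,q$. We claim that
\begin{equation}\label{ind}
\E S_I^p\le(k+1)^p\mu_k(p)\quad\text{for all intervals with $|I|\le2^k$ and all }p=0,2,\dots,q.
\end{equation}
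The case $p=0$ is trivial, and the case $k=0$ follows from $w\le p^\gamma$. If \eqref{ind} holds for $k$ and $|I|\le2^{k+1}$, then \eqref{cut} yields
\[
\|S_I\|_{L^p}\le(k+1)\mu_{k+1}(p)^{1/p}+p^\gamma\le(k+2)\mu_{k+1}(p)^{1/p}.
\]
This proves the claim.

\medskip\noindent\textbf{Step 3: one coefficient.}
Take $k=\lceil\log_2T\rceil$ and $z=q/\big(2e(\sqrt{qT}+q^\gamma)\big)$. Then $Tz^2\le q$, and $ezp^{\gamma-1}\le1/2$ for $p\le q$. Since $p!\ge(p/e)^p$,
\[
A(z)-1\le\sum_{p=2}^q(ezp^{\gamma-1})^p\le e^2z^2\sum_{p\ge2}p^{2\gamma-2}2^{2-p}=C_2z^2,
\]
where $C_2$ depends only on $\gamma$. Using $2^k\le2T$, we obtain
\[
\mu_k(q)\le q!\,z^{-q}A(z)^{2T}\le(q/z)^qe^{2C_2q}.
\]
By \eqref{ind}, $\|S_{\{1,\dots,T\}}\|_{L^q}\le C(\log T)(\sqrt{qT}+q^\gamma)$. Undoing the rescaling multiplies this by $C_1M\log T$.\qed

\subsection{Proof of Proposition~\ref{P2}}\label{A2}

Each kernel and its weak derivative lie in $L^2(\R)$. By Plancherel's theorem, $(1+|\omega|)\widehat K_l(\omega)$ is square integrable, so $\widehat K_l$ is integrable by the Cauchy--Schwarz inequality. Thus, for $l=1,2$, there is $f_l\in L^1(\R)$ with $K_l(v)=\int e^{\mathrm i\omega v}f_l(\omega)\,d\omega$ for every $v$. Fix $j$ and put
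\[
F(\omega,\omega')=\sum_{t=1}^Te^{\mathrm i(\omega t/T+\omega'X_t^j)/h}\,\eps_t.
\]
Then
\[
(\bK^\top\eps)_{r,j}=\iint e^{-\mathrm i(\omega r/T+\omega'X_r^j)/h}\,F(\omega,\omega')f_1(\omega)f_2(\omega')\,d\omega\,d\omega'.
\]
The index $r$ appears only in a factor of modulus one. Minkowski's integral inequality therefore gives
\[
\Big\|\max_r|(\bK^\top\eps)_{r,j}|\Big\|_{L^q}\le\Big(\int|f_1|\Big)\Big(\int|f_2|\Big)\sup_{\omega,\omega'}\|F(\omega,\omega')\|_{L^q}.
\]
The $t$-th summand of $F$ is a function of $(X_t,\eps_t)$, has modulus $|\eps_t|$, and is centered by \eqref{center}. So Proposition~\ref{P1} applies to the real and imaginary parts of $F$. Markov's inequality and a union bound over $j$ finish the proof.\qed

\section{Proofs of oracle inequalities}

\subsection{Proof of Theorem~\ref{T1}}\label{B1}

\textbf{Step 1: probability of $\U$.}
Put $u=c\log d+\log T>1$ and let $q$ be the least even integer with $q\ge u$, so that $q\le3u$. By \eqref{swmom}, condition \eqref{mom} holds with $s=2$ and $\gamma=1/\eta$. The sample-size condition and the bound $(\log T)^{2\gamma-1}\le CT$ give $q^{2\gamma-1}\le CT$, that is, $q^\gamma\le C\sqrt{qT}$. Proposition~\ref{P2} now yields
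\[
\P(\U^{\,\complement})\le d\Big(\frac{C(\log T)^2\sqrt{u/T}}{\lambda}\Big)^q\le de^{-u}=\frac{d^{1-c}}T
\]
under \eqref{lam} with $C_0=eC$. The choice $\lambda=T^\xi\sqrt{u/T}$ satisfies \eqref{lam} once $T^\xi\ge C_0(\log T)^2$.

\medskip\noindent\textbf{Step 2: the inequality on $\U$.}
This step applies to either penalty. Fix $\theta$ and let $\Delta=\hat\theta-\theta$. Compare the objective at $\hat\theta$ and at $\hat\theta-\tau\Delta$, use the convexity of $\Omega$, and let $\tau\downarrow0$. This gives
\[
\frac2T\langle\bK\hat\theta-Y,\bK\Delta\rangle\le\Omega(\theta)-\Omega(\hat\theta).
\]
Substitute $Y=M^\star+\eps$ and use $2\langle x,y\rangle=\|x\|_2^2+\|y\|_2^2-\|x-y\|_2^2$ with $x=\bK\hat\theta-M^\star$ and $y=\bK\Delta$. On $\U$ we have $\frac2T\langle\eps,\bK\Delta\rangle\le\frac\lambda2\|\Delta\|_1$, so
\begin{equation}\label{basic}
R(\hat m,m^\star)-R(m_\theta,m^\star)+\frac1T\|\bK\Delta\|_2^2\le B:=\frac\lambda2\|\Delta\|_1+\Omega(\theta)-\Omega(\hat\theta).
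\end{equation}
Whenever $\lambda\|\Delta\|_1\le\Omega(\Delta)$, the triangle inequality gives $B\le2\Omega(\theta)$. For the Lasso this condition is an equality, and \eqref{slow} follows.\qed

\subsection{Proof of Theorem~\ref{T2}}

Only Step~1 changes. The hypotheses imply $\eta_2>3$, $\vartheta<1/2$ and $0<1/b<1-\vartheta$. Let $q$ be the largest even integer strictly below $\eta_2$, so that $q\ge\max(2,\eta_2-2)$. Since $d_1-1/\eta_1<1-b/2$,
\[
\frac ab-\frac32<(\eta_2-1)\Big(\frac1b-\frac12\Big)+\frac1b-\frac32<(\eta_2-1)\Big(\frac12-\vartheta\Big)-\frac12<q\Big(\frac12-\vartheta\Big).
\]
Condition \eqref{rvsize} reads $d^c<T^{a/b-2}(\log d^c)^{a/b}$. Bounding the logarithmic factor by a constant times a sufficiently small power of $d^c$, we get $d^c\le CT^{a/b-3/2}\le CT^{q(1/2-\vartheta)}$.

Choose $s>1$ with $sq<\eta_2$. By \eqref{rvmom}, condition \eqref{mom} holds with $\gamma=1$. As $q$ is fixed and $\lambda\ge4C_{K,L}T^{\xi-\vartheta}$, Proposition~\ref{P2} gives
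\[
\P(\U^{\,\complement})\le Cd\,T^{-q(1/2-\vartheta)}\Big(\frac{(\log T)^2}{T^\xi}\Big)^q\le Cd^{1-c}\Big(\frac{(\log T)^2}{T^\xi}\Big)^q.
\]
This is smaller than $d^{1-c}$ for $T\ge T_0$.\qed

\subsection{Proof of Theorem~\ref{T3}}

Since $\Delta_{r,0}=0$, summation by parts gives
\begin{equation}\label{abel}
\lambda\|\Delta\|_1=\sum_{r,j}(d-j+1)\lambda\,\big(|\Delta_{r,j}|-|\Delta_{r,j-1}|\big).
\end{equation}
The right side is at most $\Omega(\Delta)$, so Step~2 of Appendix~\ref{B1} applies.\qed

\subsection{Proof of Theorem~\ref{T4}}

Work on $\U$ and let $J=J(\theta)$. The triangle inequality, applied term by term, gives
\begin{equation}\label{split}
B\le\frac\lambda2\|\Delta\|_1+\Omega_J(\Delta)-\Omega_{J^\complement}(\Delta)\le\frac32\Omega_J(\Delta)-\frac12\Omega_{J^\complement}(\Delta).
\end{equation}
If $B\le0$, the result follows from \eqref{basic}. Otherwise $J$ is nonempty and $\Omega_{J^\complement}(\Delta)\le3\Omega_J(\Delta)$. We claim that $B\le2\ell\|\Delta_J\|_1$, where $\ell=3\lambda/4$ for the Lasso and $\ell=\max_{(r,j)\in J}\lambda_j$ for total variation.

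For the Lasso this is immediate from \eqref{split}. For total variation, replace $\lambda/2$ by $\lambda$ in the middle expression of \eqref{split} and insert \eqref{abel}. The term indexed by $(r,j)$ becomes
\[
\lambda_j\big(|\Delta_{r,j}|-|\Delta_{r,j-1}|\pm|\Delta_{r,j}-\Delta_{r,j-1}|\big),
\]
with the plus sign on $J$ and the minus sign off $J$. It is at most $2\lambda_j|\Delta_{r,j}|$ in the first case and at most $0$ in the second. This proves the claim.

With $x=\|\bK\Delta\|_2/\sqrt T$, the Cauchy--Schwarz inequality and the definition of $\kappa(\theta)$ give
\[
B-x^2\le\frac{2\ell\sqrt{|J|}}{\kappa(\theta)}\,x-x^2\le\frac{\ell^2|J|}{\kappa^2(\theta)}.
\]
Both bounds now follow from \eqref{basic}.\qed

\section{Necessity of the conventions}\label{C}

One example covers Remarks~\ref{rem1} and~\ref{rem2}. Take $X_t=0$, $m^\star=0$, $h=T^{-\xi}$ and $K_1(v)=K_2(v)=(1-|v|)_+$. Let the $\eps_t$ be i.i.d.\ symmetrized Weibull or Pareto variables. The stationarity, mixing and kernel assumptions of WABL all hold. The variable $H=(\bK^\top\eps)_{1,j}$ depends on neither $j$ nor $d$. It is unbounded and almost surely nonzero.

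At $\theta=0$, the slow oracle inequality forces $\bK\hat\theta=0$, in which case $0$ is also a minimizer of the objective. For the Lasso, this requires $|H|\le\lambda T/2$.

\begin{enumerate}
\item[(i)] Fix $T$, $d$ and $\lambda$, and multiply the noise or a kernel by a large constant. Then $\P(|H|\le\lambda T/2)$ becomes arbitrarily small. So either $\lambda$ or the admissible sample sizes must depend on these scales.
\item[(ii)] For every $T$ and $\lambda$, we have $\P(|H|>\lambda T/2)>0$. Thus $\E R(\hat m,m^\star)>0$, whereas the right side of \eqref{slow} with expected errors is zero.
\item[(iii)] If $a<2b$, then \eqref{rvsize} holds for any fixed $T$ and all large $d$. The failure probability stays bounded below, while $d^{1-c}\to0$. If $a=2b$, the condition is undefined.
\item[(iv)] Without the term $j=1$ in \eqref{tvpen}, the direction with $\theta_{1,1}=\dots=\theta_{1,d}$ and all other coordinates zero is unpenalized. Then $0$ is a minimizer only if $H=0$, so the inequality fails almost surely.
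\end{enumerate}

\end{document}
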